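# Marginal Longitudinal Nonparametric Regression With Nearly Singular Covariance: Minimax Rates and the Mass of Equivalent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider pointwise estimation of a Hölder-$\beta$ regression function of $d$ variables from $n$ subjects, each observed a fixed number of times. The covariates of a subject have a joint density bounded above and away from zero. The errors are Gaussian with known covariance $\Sigma_0+\tau^2I$, where $\Sigma_0$ is fixed and singular and $\tau$ may be arbitrarily small or zero. Theory for a fixed nonsingular covariance predicts an unlimited efficiency gain as $\tau\to0$. We find where the gain stops. With $\alpha=\beta/d$, the minimax root mean squared error is, up to a factor $\exp\{o(\sqrt{\log n})\}$, the sum of three terms: the classical $(\tau^2/n)^{\alpha/(2\alpha+1)}$, a term $n^{-1/2}$ present only when the constant vector lies in the range of $\Sigma_0$, and a floor $n^{-\alpha}\exp(b\sqrt{\log n})$. We give $b$ explicitly. It is positive exactly when a certain $\ell_1$ index of the null space of $\Sigma_0$ exceeds one, which can happen with three observations per subject but not with two. When $b>0$, $\tau=0$ and the floor dominates, we also find the trade-off between the accuracy of a linear estimator and the total absolute mass of its equivalent kernel.

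KEY WORDS: Clustered data; Equivalent kernels; Generalized least squares; Lebesgue constant; Minimax risk; Optimal recovery; Regression splines; Singular covariance.

Short title: Nearly Singular Longitudinal Regression

## 1 INTRODUCTION

The aim of this paper is to determine how much within-subject correlation can be worth when the covariance matrix approaches singularity, and how much weight an estimator must spend to collect the gain. We find that the answer depends on the shape of the null vectors of the limiting matrix. For some matrices, a curve can be estimated almost as well as if there were no noise. For others, every estimator pays an additional factor that is larger than any power of $\log n$ and smaller than any power of $n$.

For subjects $i=1,\dots,n$ and observations $j=1,\dots,m$, with $m\ge2$ fixed, suppose that

$$Y_{ij}=g(X_{ij})+\epsilon_{ij},\qquad \boldsymbol\epsilon_i\sim N(0,\Sigma),\tag{1}$$

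$$\Sigma=\Sigma_0+\tau^2I_m,\qquad 0\le\tau\le1.\tag{2}$$

Here $\Sigma_0$ is a fixed singular covariance matrix, $\tau$ may depend on $n$, and both are known. Subjects are independent, and the errors are independent of the covariates. The vector $(X_{i1},\dots,X_{im})$ has a density on $[0,1]^{dm}$ lying between constants $f_0>0$ and $f_1<\infty$.

Lin and Carroll (2000) showed that conventional kernel methods gain nothing asymptotically from modeling $\Sigma$. Welsh, Lin and Carroll (2002) found that splines do gain, and that their equivalent kernels are not local. They identified a nearly singular $\Sigma$ as the most extreme case, and the efficiency gain in their Table 1 rises steeply as the determinant falls. Wang (2003) constructed a kernel method that exploits the correlation, and Lin, Wang, Welsh and Carroll (2004) proved it asymptotically equivalent to a smoothing spline. Chen, Fan and Jin (2008) obtained linear minimax efficiency, and Zhu, Fung and He (2008) treated regression splines. This theory keeps $\Sigma$ fixed and nonsingular. Its optimal variance is inversely proportional to a weighted sum of the diagonal entries of $\Sigma^{-1}$, and so tends to zero with $\tau$.

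The closest results on vanishing noise concern independent errors, which is the case $\Sigma_0=0$. For Hölder-type classes and $L_q$ loss, DeVore, Nowak, Parhi, Petrova and Siegel (2025) obtain the rate $n^{-\alpha}+(\tau^2/n)^{\alpha/(2\alpha+1)}$ on a grid, where $\alpha$ is smoothness divided by dimension. Krieg, Novak and Sonnleitner (2022) show that noiseless values at random points lose at most a logarithmic factor against $n^{-\alpha}$. In (1), however, no single value of $g$ need be observed accurately. Only certain combinations of values at distant points are. We show that this can change the pointwise rate.

Section 2 expresses the risk through equivalent kernels. Section 3 gives the minimax rate, the trade-off between accuracy and kernel mass, and a contrasting result for the integrated error of splines. Section 4 explains the rate and works out examples, including the nearly singular matrix of Welsh et al. (2002). Section 5 contains concluding remarks, and the main proofs are in the appendices.

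## 2 Equivalent Kernels and Minimax Risk

### 2.1 Preliminaries

Fix $\beta>0$ and let $p=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $p$ are bounded by 1, and whose derivatives of order $p$ are Hölder with exponent $\beta-p$ and constant 1. Distances are in the maximum norm. Write

$$L=\log n,\qquad \alpha=\beta/d,\qquad \gamma=\min(1,2\alpha).$$

Risks are conditional on the covariates. The minimax risk at $s\in[0,1]^d$ is

$$R_n(s)=\inf_{\hat g}\sup_{g\in\mathcal H}\big[E\{\hat g(s)-g(s)\}^2\big]^{1/2}.$$

A linear estimator $\sum_{ij}w_{ij}Y_{ij}$ has equivalent kernel $\mathbf w=(w_{ij})$, which may depend on the covariates. We call $\|\mathbf w\|_1$ its *mass*. This is the Lebesgue constant at $s$, and it is bounded for ordinary local polynomial smoothers. Let $R_n(s,M)$ be the minimax risk among linear estimators of mass at most $M$.

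Two features of $\Sigma_0$ matter. The first is

$$\kappa=\min\{\|\mathbf a\|_1-1:\ \Sigma_0\mathbf a=0,\ \|\mathbf a\|_\infty=1\}\in[0,m-1].\tag{3}$$

When $\tau=0$, some error is an exact linear combination of the others, and $\kappa$ is the least possible absolute sum of the coefficients in such a combination. The second is the indicator $\iota$, which is 1 if $\mathbf 1=(1,\dots,1)^T$ lies in the range of $\Sigma_0$ and 0 otherwise. Put

$$b=\{2\alpha\gamma\log\max(\kappa,1)\}^{1/2}.\tag{4}$$

Constants $c,C>0$ may change from line to line, but never depend on $n$, $\tau$ or $s$.

### 2.2 A Dual Formula

Let $\mathbf g\in\mathbb R^{nm}$ hold the values $g(X_{ij})$, with block $\mathbf g_i$ for subject $i$. Let $\mathbf V=I_n\otimes\Sigma$ and $\mathcal E=\{\mathbf V^{1/2}\mathbf z:\|\mathbf z\|_2\le1\}$. For $0<M\le\infty$, with the convention $\infty\cdot0=0$, define

$$\omega(s,M)=\max_{g\in\mathcal H,\ \mathbf e\in\mathcal E}\{g(s)-M\|\mathbf g-\mathbf e\|_\infty\}.\tag{5}$$

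The following is a form of the modulus of continuity argument of Donoho (1994).

**Lemma 1.** *We have $\omega(s,M)/\sqrt2\le R_n(s,M)\le\omega(s,M)$ and $R_n(s)\ge\omega(s,\infty)/3$.*

*Proof.* Consider $F=g(s)+\mathbf w^T(\mathbf e-\mathbf g)$. Its maximum over the compact convex set $\mathcal H\times\mathcal E$ is the maximal absolute bias of $\mathbf w^T\mathbf Y$ plus its standard deviation. Its infimum over $\|\mathbf w\|_1\le M$ is the expression in (5). Since $F$ is affine and continuous in $(g,\mathbf e)$ and in $\mathbf w$, the minimax theorem (Sion, 1958) gives the first assertion.

If $g$ attains $\omega(s,\infty)$, the laws of the data under $\pm g$ are linear images of $N(\pm\mathbf z,I)$ with $\|\mathbf z\|_2\le1$. Every test between them errs under one of the two with probability at least $\Phi(-1)>1/9$. This gives the second assertion. ∎

The proof also shows that the risks change only by constant factors if $\Sigma$ is replaced by a matrix between $c\Sigma$ and $C\Sigma$.

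## 3 Efficiency Near Singularity: Asymptotic Results

### 3.1 The Minimax Rate

**Theorem 1.** *Under the assumptions of Section 1, let*

$$r_n=\iota\,n^{-1/2}+(\tau^2/n)^{\alpha/(2\alpha+1)}+n^{-\alpha}\exp(b\sqrt{\log n}).\tag{6}$$

*There is a constant $B$ such that, for every fixed $s\in[0,1]^d$ and $\varepsilon>0$, with probability tending to one,*

$$e^{-\varepsilon\sqrt L}\,r_n\le R_n(s)\le L^Br_n.$$

*The upper bound is attained by linear estimators and holds simultaneously for all $s$. If $\kappa\le1$, the lower bound improves to $L^{-1}r_n$.*

The middle term of (6) is the extrapolation of the existing theory. If $\iota=0$, it describes the risk until $\tau$ falls to about $n^{-\alpha}\exp\{(1+1/(2\alpha))b\sqrt L\}$. Beyond that point, stronger correlation does not improve the rate.

The floor has a threshold at $\kappa=1$. For $\kappa\le1$ it is the noiseless interpolation rate, up to logarithms. For $\kappa>1$ it exceeds that rate by more than every power of $\log n$. Because $\kappa\le m-1$, the second case requires $m\ge3$.

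### 3.2 The Mass of an Efficient Equivalent Kernel

**Theorem 2.** *Suppose in addition that $\kappa>1$, that $\tau=0$, and that either $\iota=0$ or $\alpha\le1/2$. For fixed $s$ and fixed $0<\mu\le b$,*

$$R_n(s,e^{\mu\sqrt L})=n^{-\alpha}\exp\big[\{\phi(\mu)+o_p(1)\}\sqrt L\big],\qquad \phi(\mu)=\frac12\Big(\mu+\frac{b^2}{\mu}\Big).$$

The function $\phi$ decreases strictly from $\infty$ to $b$ on $(0,b]$. Under the conditions of Theorem 2, a linear estimator within a factor $e^{o(\sqrt L)}$ of the minimax risk must therefore have mass at least $e^{\{b-o(1)\}\sqrt L}$, and mass $e^{b\sqrt L}$ suffices. An estimator with bounded or polylogarithmic mass misses the minimax risk by more than $e^{C\sqrt L}$ for every $C$.

### 3.3 Integrated Error of Regression Splines

The extra factor belongs to pointwise estimation. Let $J$ be the largest power of $2^d$ not exceeding $\min\{n/L^2,(n/\tau^2)^{1/(2\alpha+1)}\}$. Let $\hat g$ be the generalized least squares tensor-product spline of degree $p$ on $J$ equal cubes, with working covariance $\Sigma_0+\bar\tau^2I_m$, where $\bar\tau=\max(\tau,n^{-\alpha})$.

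**Proposition 1.** *If $\iota=0$ then, whatever the value of $\kappa$, with probability tending to one,*

$$\sup_{g\in\mathcal H}\Big\{E\!\int(\hat g-g)^2\Big\}^{1/2}\le C\big\{(\tau^2/n)^{\alpha/(2\alpha+1)}+(L^2/n)^\alpha\big\}.$$

Thus, when $\tau=\iota=0$ and $\kappa>1$, the pointwise and integrated minimax rates differ by more than any power of $\log n$. With independent errors they agree up to logarithms.

## 4 Explanation and Examples

### 4.1 Where the Rate Comes From

This subsection is heuristic and is not used in the proofs. Let $\tau=0$ and $\kappa>1$.

To estimate $g(s)$, average the responses at the $k_0$ design points nearest to $s$, at a bias of $(k_0/n)^\alpha$. Their errors can be cancelled exactly by the other responses of the same subjects. This introduces unknown values of $g$ at distant points, with total weight $\kappa$. Estimate each of these from its $k_1$ neighbours, and repeat.

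Round $t$ contributes bias $\kappa^t(k_t/n)^\alpha$. The process can stop when $\prod_tk_t$ reaches $n^\gamma$, because the weights then cover the whole domain or are diffuse enough to average out the noise. Equalizing the biases gives $k_t=k_0\kappa^{-t/\alpha}$. Hence $\alpha(\log k_0)^2/(2\log\kappa)\approx\gamma L$, that is, $k_0^\alpha\approx e^{b\sqrt L}$. The scheme uses about $\sqrt L$ rounds, each with its own bandwidth.

### 4.2 Three Correlation Structures

The unstructured matrix of Welsh et al. (2002) has $m=3$, $\rho_{12}=\rho_{23}=0.8$ and $\rho_{13}=\rho$. Its determinant is $(1-\rho)(\rho-0.28)$. As $\rho\downarrow0.28$, it lies between constant multiples of (2) with $\tau^2=\rho-0.28$. Table 1 shows that this example is above the threshold.

| Limiting correlation | Optimal null vector | $\kappa$ | $\iota$ | Order of $r_n$ |
|---|---|---|---|---|
| Exchangeable or autoregressive, $\rho=1$ | $(1,-1,0)$ | 1 | 1 | $n^{-1/2}$ |
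| Unstructured, $\rho=0.28$ | $(1,-1.6,1)/1.6$ | 1.25 | 0 | $n^{-2}\exp(2\sqrt{\log1.25\,\log n})$ |
| Exchangeable, $\rho=-1/2$ | $(1,1,1)$ | 2 | 0 | $n^{-2}\exp(2\sqrt{\log2\,\log n})$ |

Table 1: The rate (6) for $m=3$, $d=1$, $\beta=2$ and $\tau=0$. The last row describes errors that sum to zero within each subject.

## 5 Discussion

We have located the limit of the efficiency gain from within-subject correlation at a fixed point. Above the threshold $\kappa=1$, and under the conditions of Theorem 2, an estimator reaches that limit only through an equivalent kernel whose mass grows faster than any power of $\log n$.

The results have several limits. For $\kappa>1$ the bounds match up to $e^{o(\sqrt L)}$, and for $\kappa\le1$ we have not determined the power of the logarithm. The floor is reached only when $\tau$ is polynomially small in $n$. The covariance is known, and the density assumption excludes visits at fixed lags. Normality is used only for the lower bound over nonlinear estimators. Finally, the pointwise upper bound is attained by the optimal weights of Lemma 1. We do not know whether a spline with a single smoothing parameter can attain it.

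## Appendix A Upper Bounds

Throughout the appendices $n$ is large. For a function $g$, write $\bar g=\int g$ and let $\|g\|_2$ be its Lebesgue $L_2$ norm.

### A.1 Properties of the Design

Let $\mathbf a$ attain (3). Choose $\mathbf a'$ with $\mathbf 1^T\mathbf a'=1$, taking it in the null space of $\Sigma_0$ if $\iota=0$. Let $J_0$ be the largest power of $2^d$ not exceeding $n/L^2$. Let $\mathcal P$ be the space of piecewise polynomials of coordinatewise degree at most $p$ on the dyadic partition into $J_0$ cubes.

Part (ii) of the next lemma is a standard expansion estimate (see Hoory, Linial and Wigderson, 2006). Part (iii) follows the method of Cohen, Davenport and Leviatan (2013).

**Lemma 2.** *With probability tending to one, the following hold.*

*(i) For each $j$, every dyadic cube $Q$ with $n|Q|\ge L^2$ contains at least $f_0n|Q|/2$ of $X_{1j},\dots,X_{nj}$.*

*(ii) If $U$ and $V$ are unions of $u$ and $v$ dyadic cubes of volume at least $1/n$, and $j\ne l$, then*

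$$\#\{i:X_{ij}\in U,\ X_{il}\in V\}\le2f_1n|U||V|+3(u+v)L.$$

*(iii) For $\mathbf c\in\{\mathbf a,\mathbf a'\}$ and all $P\in\mathcal P$,*

$$n^{-1}\sum_i(\mathbf c^T\mathbf P_i)^2\ge\tfrac12f_0\big\{\|\mathbf c\|_2^2\|P-\bar P\|_2^2+(\mathbf 1^T\mathbf c)^2\bar P^2\big\}.$$

*Proof.* There are at most $2n$ dyadic cubes of volume at least $1/n$. Part (i) follows from the Chernoff bound and a union bound.

A binomial variable exceeds twice its mean plus $y$ with probability at most $e^{-y}$. Hence (ii) fails with probability at most $m^2\sum_{u,v\ge1}(2n)^{u+v}n^{-3(u+v)}\to0$.

For (iii), the quantity in braces equals $E(\mathbf c^T\mathbf P_i)^2$ under the uniform design. The actual expectation is at least $f_0$ times this. If $\mathbf 1^T\mathbf c=0$, both sides are unchanged by adding a constant to $P$, so we may restrict to $\bar P=0$. In either case,

$$(\mathbf c^T\mathbf P_i)^2\le C\|P\|_\infty^2\le CJ_0\|P\|_2^2\le CJ_0E(\mathbf c^T\mathbf P_i)^2.$$

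The matrix Chernoff bound (Tropp, 2012) states that if $\xi_i\in\mathbb R^q$ are independent and identically distributed, $E\xi_i\xi_i^T=I$ and $\|\xi_i\|_2^2\le H$, then $n^{-1}\sum\xi_i\xi_i^T\succeq I/2$ except with probability at most $qe^{-n/(8H)}$. Apply this in a basis orthonormal for $E(\mathbf c^T\mathbf P_i)^2$, where both $q$ and $H$ are $O(J_0)$. ∎

### A.2 Upper Bounds in Theorems 1 and 2

Work on the event of Lemma 2. Put $K=\max(\kappa,1)$ and $\lambda=\log K$, and let $B_0\ge2$ be a large constant depending on $d$ and $\alpha$.

- If $\kappa>1$, fix $0<\mu\le b$ and set $M=e^{\mu\sqrt L}$, $T=\lfloor(\mu\sqrt L-B_0\log L)/\lambda\rfloor$ and $\Lambda=\phi(\mu)\sqrt L$.
- If $\kappa\le1$, set $M=L^{B_0}$, $T=\lceil L\rceil$ and $\Lambda=0$.

In both cases $K^{-T}\ge L^{B_0}/M$ and $M\le L^{B_0}e^\Lambda$. We show that, for a large enough constant $B$ and all $s$,

$$\omega(s,M)\le L^B\big\{\iota n^{-1/2}+(\tau^2/n)^{\alpha/(2\alpha+1)}+n^{-\alpha}e^\Lambda\big\}.\tag{A.1}$$

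By Lemma 1 this gives the upper bounds in both theorems, taking $\mu=b$ for Theorem 1 when $\kappa>1$. The constants $c,C$ below do not depend on $B$.

Suppose (A.1) fails, and let $(g,\mathbf e)$ attain (5). Then $A=g(s)$ exceeds the right side of (A.1). Put $D=A/M$. Since $\omega\ge0$, we have $\|\mathbf g-\mathbf e\|_\infty\le D$. Since $B$ is large and $M=n^{o(1)}$,

$$D\ge(L^2/n)^\alpha+\tau n^{-1/2}.$$

We also use the following consequence of $\mathbf e\in\mathcal E$:

$$\sum_i(\mathbf c^T\mathbf e_i)^2\le\mathbf c^T\Sigma\mathbf c\quad\text{for every }\mathbf c\in\mathbb R^m.\tag{A.2}$$

*Step 1: $g$ is small on average.* Taylor expansion gives $P\in\mathcal P$ with $\|g-P\|_\infty\le CD$. Apply Lemma 2(iii) and (A.2) with $\mathbf a$ and with $\mathbf a'$. Writing $g^\circ=g-\bar g$, we obtain

$$\|g^\circ\|_2\le CD,\qquad|\bar g|\le C(D+\iota n^{-1/2}).$$

In particular $|g^\circ(s)|\ge A/2$. Either $\iota=0$ or $\mathbf 1^T\mathbf a=0$, so

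$$|\mathbf a^T(\mathbf g_i^\circ-\mathbf e_i)|\le CD\quad\text{for all }i.\tag{A.3}$$

If $\alpha<1/2$, then $n^{-1/2}\le D$, and so also $\|\mathbf g^\circ-\mathbf e\|_\infty\le CD$.

*Step 2: level sets.* Put $\eta=1/L$ and $A_t=(A/2)\{(1-3\eta)/K\}^t$ for $0\le t\le T$. Since $T\le L+1$,

$$A_t\ge cAK^{-t}\ge cL^{B_0}D.$$

At level $t$, take a dyadic partition into cubes of volume of order $(\eta A_t)^{1/\alpha}$, fine enough that $g^\circ$ is within $\eta A_t/4$ of a polynomial of degree $p$ on each cube. Let $N_t$ be the number of these cubes on which $\sup|g^\circ|\ge A_t$, and let $V_t$ be their union. Then $N_0\ge1$.

On a cube of side $h$, a polynomial of degree $p$ has gradient at most $C/h$ times its maximum modulus. Each of the $N_t$ cubes therefore has a dyadic subcube, of side of order $\eta h$, on which $|g^\circ|\ge(1-\eta)A_t$. Take these subcubes to have a common volume $k_t/n$, and call their union $U_t$. For large $B_0$,

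$$k_t\asymp nL^{-d-1/\alpha}A_t^{1/\alpha},\qquad k_t\ge L^2,$$

and by Step 1,

$$|V_t|\le CL^d|U_t|\le CL^d(D/A_t)^2=o(1).$$

*Step 3: the level sets multiply.* We claim that

$$N_{t+1}\ge cN_tk_t/L\qquad(0\le t<T).\tag{A.4}$$

We prove this by induction, together with the inequality $N_tk_tA_t^2\ge L^3\tau^2$. The latter holds at $t=0$ because $A\ge L^B(\tau^2/n)^{\alpha/(2\alpha+1)}$.

Assume it at $t$, and let $j$ be an index with $|a_j|=1$. By Lemma 2(i), at least $f_0N_tk_t/2$ subjects have $X_{ij}\in U_t$. By (A.2), at most $m\tau^2/(\eta A_t)^2\le mN_tk_t/L$ subjects have $|\mathbf a^T\mathbf e_i|>\eta A_t$. By (A.3), at least $f_0N_tk_t/4$ subjects therefore have both $X_{ij}\in U_t$ and $|\mathbf a^T\mathbf g_i^\circ|\le2\eta A_t$. For each of them,

$$\sum_{l\ne j}|a_l|\,|g^\circ(X_{il})|\ge(1-3\eta)A_t.$$

Since $\sum_{l\ne j}|a_l|\le K$, some $X_{il}$ with $l\ne j$ lies in $V_{t+1}$. Lemma 2(ii) now gives

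$$f_0N_tk_t/4\le m\{2f_1N_tk_t|V_{t+1}|+3(N_t+N_{t+1})L\}.$$

As $|V_{t+1}|=o(1)$ and $k_t\ge L^2$, (A.4) follows. It implies $N_{t+1}k_{t+1}A_{t+1}^2\ge cL\,N_tk_tA_t^2$, which completes the induction.

*Step 4: there are too many cubes.* We have $N_T\le n^\gamma$. For $\alpha\ge1/2$, this holds because each cube has volume at least $1/n$. For $\alpha<1/2$, each subcube in $U_T$ contains a design point at which $|e_{ij}|\ge A_T/2\ge cL^{B_0}n^{-\alpha}$, while $\|\mathbf e\|_2\le C$.

Put $x=\log(n^\alpha A)$. Taking logarithms in (A.4) and summing gives

$$\gamma L\ge\sum_{t<T}\{(x-t\lambda)/\alpha-C\log L\}.$$

Hence

$$x\le\alpha\gamma L/T+T\lambda/2+C\log L\le\Lambda+C\log L,$$

where for $\kappa>1$ we used $b^2=2\alpha\gamma\lambda$. But $x\ge\Lambda+B\log L$, which is a contradiction for large $B$. ∎

### A.3 Proof of Proposition 1

Choose a spline $S$ in the fitting space with $\|g-S\|_\infty\le CJ^{-\alpha}$ (Schumaker, 1981, Chapter 12). The fitting space lies in $\mathcal P$ and has dimension $O(J)$. Let $\|\cdot\|_W$ be the generalized least squares norm on $\mathbb R^{nm}$.

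The values of $\hat g-S$ form the orthogonal projection of $\mathbf g-\mathbf S+\boldsymbol\epsilon$ in this norm. The working covariance dominates both $\Sigma$ and $\bar\tau^2I_m$. Therefore

$$E\|\hat{\mathbf g}-\mathbf S\|_W^2\le Cn\bar\tau^{-2}J^{-2\alpha}+CJ.$$

The vector $\mathbf a'$ is an eigenvector of the working covariance with eigenvalue $\bar\tau^2$. So Lemma 2(iii) gives $\|\mathbf P\|_W^2\ge cn\bar\tau^{-2}\|P\|_2^2$ for all $P\in\mathcal P$. Thus $E\|\hat g-g\|_2^2\le C(J^{-2\alpha}+J\bar\tau^2/n)$, and the choice of $J$ finishes the proof. ∎

## Appendix B Walks Through the Design

The lower bound starts with a bump at $s$ and hides it by adding smaller bumps at the other design points of the subjects it touches. These must be hidden in turn. The difficulty is that the bumps overlap. We control the overlap by counting small subgraphs and excluding short cycles, a strategy familiar from sparse random graphs (see Friedman, 2008).

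Let $\kappa>1$ and $\lambda=\log\kappa$, and fix $x>0$. From now on, put

$$A_t=n^{-\alpha}e^{x\sqrt L}\kappa^{-t},\qquad h_t=A_t^{1/\beta},\qquad k_t=nh_t^d=e^{(x\sqrt L-t\lambda)/\alpha}.$$

Let $T=O(\sqrt L)$, and assume that for some fixed $\delta>0$,

$$\Pi=\prod_{t=0}^T\max(k_t,1)\le n^{\gamma-\delta}.\tag{B.1}$$

Put $\ell=\lfloor\alpha\delta\sqrt L/(8x)\rfloor$. Then $k_0^{4\ell}\le n^{\delta/2}$, $T/\ell=O(1)$ and $C^{T+\ell}=n^{o(1)}$.

A *walk* of length $t\le T$ is a sequence of triples $(i_u,j_u,l_u)$, $u=1,\dots,t$, such that $j_u\ne l_u$, $|X_{i_1j_1}-s|\le h_0$ and

$$(i_{u+1},j_{u+1})\ne(i_u,l_u),\qquad|X_{i_{u+1}j_{u+1}}-X_{i_ul_u}|\le h_u\qquad(1\le u<t).$$

It *enters* subject $i_u$ at $X_{i_uj_u}$ and *exits* at $X_{i_ul_u}$. Subjects may be repeated. Its *end* is its last exit point, and the end of the empty walk is $s$. A walk of length $t$ *covers* the points within $h_t$ of its end.

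**Lemma 3.** *Under (B.1), there is $\Delta=L^C$ such that, with probability tending to one:*

*(i) the walks visit at most $n^{\gamma-\delta/2}$ subjects in total;*

*(ii) no nonempty walk covers $s$;*

*(iii) no point of $[0,1]^d$ is covered by more than $\Delta$ walks;*

*(iv) if $T\ge\ell$ and $k_{T-\ell}\le n^{-2/\ell}$, there is no walk of length $T$.*

*Proof.* We use one estimate repeatedly. Fix $q$ distinct subjects and order their design points. Suppose each point is subject to at most one constraint, requiring it to lie within some distance $h$ of an earlier point or a fixed point. Bounding the density by $f_1^q$ and integrating in reverse order shows that all the constraints hold with probability at most

$$f_1^q\prod_{\text{constraints}}(2h)^d.\tag{B.2}$$

*Chains.* A *chain* is a sequence of distinct subjects $i_1,\dots,i_t$, $t\le T$, in which a point of $i_1$ is within $h_0$ of $s$, and a point of $i_{u+1}$ is within $h_u$ of a point of $i_u$. Every subject visited by a walk is the last subject of a chain. Indeed, erasing loops moves later steps to earlier positions, where the radii are larger. By (B.2), the expected number of chains is at most

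$$\sum_{t\le T}\prod_{u<t}(Ck_u)\le n^{o(1)}\Pi.$$

Markov's inequality gives (i).

*Few subjects lead to a given point.* Fix $y$. Call a walk of length $t\ge1$ a *$y$-walk* if its end is within $2h_t$ of $y$. For a set $S$ of subjects, an *ear on $S$* is a sequence of $q\ge1$ distinct subjects outside $S$, each with distinct entry and exit points, such that for some $t$ with $0\le t\le T-q$:

- the first entry is within $h_t$ of $s$ or of a point of a subject in $S$;
- for $1\le u<q$, entry $u+1$ is within $h_{t+u}$ of exit $u$;
- the last exit is within $2h_{t+q}$ of $y$, or of a different design point of a subject in $S$ or in the ear.

A $y$-walk that visits a subject outside $S$ contains an ear on $S$. To find it, start at the first such subject. Stop at the end of the walk, or just before the walk enters $S$ or repeats a subject of the current segment.

Starting from $S=\emptyset$, add ears successively for as long as possible. For fixed $r$, we bound the expected number of sequences of $r$ successive ears. Order the points by subject, with each entry first within its subject and each exit last, so that (B.2) applies. For each ear, there are at most $T^2$ choices of $(t,q)$ and $(mrT+1)^2$ choices of the points to which its two ends are tied. Each ear thus contributes a factor at most

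$$T^2(mrT+1)^2\max_{t,q}\Big(C^qn^q\prod_{u=t}^{t+q}h_u^d\Big)\le n^{o(1)}\Pi/n\le n^{-\delta/2}.$$

So the expected number is at most $n^{-r\delta/2}$. Taking $y=s$ and $r=1$ proves (ii).

Now fix $r=\lceil6/\delta\rceil$. Choose a grid of at most $n^2$ points such that every point of the cube is within $h_T$ of a grid point. This is possible because $k_T=n^{o(1)}$. By a union bound, with probability tending to one, for every grid point $y$ the $y$-walks together visit at most $rT$ subjects.

*No walk reaches a short ring.* Let $H=mrTh_0$. A *ring* of length $q\ge1$ is a cyclic sequence of $q$ distinct subjects, each with distinct entry and exit points, in which every exit is within $H$ of the next entry.

Suppose a walk visits a ring of length $q\le2\ell$. Then some chain, of length $t$ say, has its last subject and no other in the ring. This configuration has $t+q-1$ subjects and $t+q$ constraints. List first the points of the first $t-1$ subjects of the chain, then the point through which the chain enters the ring, and then the remaining points. The ring constraints involve disjoint pairs of points, and we assign each to the later member of its pair. Thus (B.2) applies. Since $CnH^d\le k_0^2$, the expected number of configurations is at most

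$$\sum_{t\le T}\sum_{q\le2\ell}n^{-1}(CnH^d)^q\prod_{u<t}(Ck_u)\le n^{-1+o(1)}k_0^{4\ell}\,\Pi\le n^{-\delta/2+o(1)}.$$

So, with probability tending to one, no walk visits such a ring.

*Counting walks.* Fix a grid point $y$, and consider the at most $mrT$ design points of the subjects visited by $y$-walks. Join two of these points if they are within $h_0$, and call the connected components *sites*. Each site has diameter at most $H$.

Form a bipartite multigraph $\Gamma$ on these subjects and sites, with one edge for each design point, joining its subject to its site. A cycle in $\Gamma$ with $2q$ edges gives a ring of length $q$. Hence $\Gamma$ has no cycle with at most $4\ell$ edges.

A $y$-walk of length $t$ traces a non-backtracking path of $2t$ edges in $\Gamma$, and is determined by that path. Two non-backtracking paths with the same endpoints and at most $2\ell$ edges each must coincide, because their union is a forest. A $y$-walk is therefore determined by its length, the sites it occupies after $0,\ell,2\ell,\dots$ steps, and its final site. So there are at most

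$$T(mrT)^{T/\ell+2}\le L^C$$

$y$-walks. Every nonempty walk covering a point is a $y$-walk for the nearest grid point $y$. This proves (iii).

Finally, a walk of length $T$ is a $y$-walk for some grid point $y$. Its last $\ell$ subjects are distinct, since otherwise $\Gamma$ would contain a short cycle. Consecutive ones have points within $h_{T-\ell}$ of each other. By (B.2), the expected number of such sequences in the whole design is at most

$$nC^\ell k_{T-\ell}^{\ell-1}\le C^\ell n^{-1+2/\ell}\to0.$$

This proves (iv). ∎

## Appendix C Lower Bounds

Fix a smooth function $\psi$ supported in $[-1,1]^d$, with $0\le\psi\le1=\psi(0)$. If $|\theta|\le h^\beta\le1$, then $\theta\psi\{(\cdot-z)/h\}\in C\mathcal H$.

### C.1 The Elementary Terms

If $\iota=1$, the constant function $g=cn^{-1/2}$ has $\mathbf g\in\mathcal E$.

Next let $g=ch^\beta\psi\{(\cdot-s)/h\}$. If $\tau>0$ and $h^\beta=L^{-1/2}(\tau^2/n)^{\alpha/(2\alpha+1)}$, then

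$$E\|\mathbf g\|_2^2\le Cnh^{2\beta+d}=o(\tau^2).$$

If instead $h^\beta=L^{-1/2}n^{-\alpha}$, then $nh^d\to0$, so $\mathbf g=0$ with probability tending to one. In both cases $\mathbf g\in\mathcal E$ with probability tending to one. Lemma 1 gives

$$R_n(s)\ge cL^{-1/2}\big\{\iota n^{-1/2}+(\tau^2/n)^{\alpha/(2\alpha+1)}+n^{-\alpha}\big\}.\tag{C.1}$$

This proves the lower bound in Theorem 1 for $\kappa\le1$.

### C.2 Hiding a Bump

Let $\kappa>1$, and use the notation of Appendix B. The set $\mathcal E$ grows with $\tau$, so it suffices to treat $\tau=0$.

For each $j$ there is a vector $\mathbf u^{(j)}$ in the range of $\Sigma_0$ with

$$u^{(j)}_j=1,\qquad|u^{(j)}_l|\le1/\kappa\quad(l\ne j).\tag{C.2}$$

Indeed, (3) gives $|a_j|\le\kappa^{-1}\sum_{l\ne j}|a_l|$ for every null vector $\mathbf a$. By the Hahn–Banach theorem there are numbers $v_l$ with $|v_l|\le1/\kappa$ such that $a_j=\sum_{l\ne j}v_la_l$ on the null space. Take $u_l^{(j)}=-v_l$. Then $\mathbf u^{(j)}$ is orthogonal to the null space, as required.

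Work on the event of Lemma 3. For a walk $W$ of length $t$ with end $z$, let $\psi_W=\psi\{(\cdot-z)/h_t\}$. Give the empty walk the coefficient $\theta_\emptyset=A_0$. If $W'$ extends $W$ by the triple $(i,j,l)$, put

$$\theta_{W'}=\theta_W\,\psi_W(X_{ij})\,u_l^{(j)}.$$

By (C.2), a walk of length $t$ has $|\theta_W|\le A_t=h_t^\beta$. Define

$$g=\sum_W\theta_W\psi_W,$$

where the sum is over all walks. Lemma 3(ii) gives $g(s)=A_0$. At any two points, at most $2\Delta$ terms contribute to $g$ or its derivatives, so $g\in C\Delta\mathcal H$.

We now decompose $\mathbf g$. Call $(W,i,j)$ a *contact* if $W$ covers $X_{ij}$ and $(i,j)$ is not the index of the last exit of $W$. Every nonzero term $\theta_W\psi_W(X_{ij})$ is either the term of a contact or the value $\theta_W$ of a nonempty walk at its own end.

A contact whose walk has length less than $T$ generates the $m-1$ extensions of $W$ by $(i,j,l)$, $l\ne j$. Every nonempty walk arises from exactly one contact. The term of the contact, together with the values of its extensions at their own ends, contributes to block $i$ exactly

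$$\theta_W\,\psi_W(X_{ij})\,\mathbf u^{(j)}.$$

Let $\mathbf e$ be the sum of all these contributions. The remainder $\mathbf g-\mathbf e$ comes only from contacts of walks of length $T$. Hence

$$\|\mathbf g-\mathbf e\|_\infty\le\Delta A_T,$$

and $\mathbf g=\mathbf e$ if there is no such walk.

Each subject has at most $m\Delta$ contacts. So $\mathbf e_i=\Sigma_0^{1/2}\mathbf z_i$ with $\|\mathbf z_i\|_2\le C\Delta A_0$, and we may take $\mathbf z_i=0$ unless a walk visits subject $i$. By Lemma 3(i) and $\gamma\le2\alpha$,

$$\|\mathbf z\|_2^2\le C\Delta^2A_0^2\,n^{\gamma-\delta/2}\le n^{-\delta/2+o(1)}.$$

Thus $\mathbf e\in\mathcal E$. Inserting $(g,\mathbf e)/(C\Delta)$ in (5) gives

$$\omega(s,M)\ge(A_0-M\Delta A_T)/(C\Delta)\qquad(M<\infty).\tag{C.3}$$

If there is no walk of length $T$, it also gives

$$\omega(s,\infty)\ge A_0/(C\Delta).\tag{C.4}$$

### C.3 Completion of the Proofs

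For Theorem 1, take any $0<x<b$. Whatever the value of $T$,

$$\log\Pi\le\frac{x^2L}{2\alpha\lambda}+O(\sqrt L)=\gamma(x/b)^2L+O(\sqrt L).$$

So (B.1) holds with a $\delta$ that does not depend on $T$. Since $n^{-2/\ell}=e^{-O(\sqrt L)}$, we can then choose $T=O(\sqrt L)$ to satisfy the condition of Lemma 3(iv). By (C.4) and Lemma 1,

$$R_n(s)\ge L^{-C}n^{-\alpha}e^{x\sqrt L}$$

with probability tending to one. As $x<b$ is arbitrary, this and (C.1) prove Theorem 1.

For Theorem 2, the case $\mu=b$ follows from $R_n(s,M)\ge R_n(s)$. Let $\mu<b$, and take any $x$ with $b<x<\phi(\mu)$. Choose $\nu\in(\mu,b)$ with $x<\phi(\nu)$, and put $T=\lceil\nu\sqrt L/\lambda\rceil$. Then $k_t\ge1$ for all $t\le T$, and

$$\log\Pi=\frac{x\nu-\nu^2/2}{\alpha\lambda}\,L+O(\sqrt L).$$

The inequality $x<\phi(\nu)$ says that $x\nu-\nu^2/2<b^2/2=\alpha\gamma\lambda$, so (B.1) holds. With $M=e^{\mu\sqrt L}$,

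$$M\Delta A_T\le A_0L^Ce^{-(\nu-\mu)\sqrt L}=o(A_0).$$

By (C.3) and Lemma 1, $R_n(s,M)\ge L^{-C}n^{-\alpha}e^{x\sqrt L}$ with probability tending to one. As $x$ can be taken arbitrarily close to $\phi(\mu)$, Theorem 2 follows. ∎
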